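# CONDITIONS FOR A FIXED SAMPLE SIZE TO BE MINIMAX IN ESTIMATING A LOCATION PARAMETER

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks when sequential sampling is of any use in minimax estimation. We take independent observations $x_i=\theta+\epsilon_i$, with errors of known distribution, and the loss $(g-\theta)^2$. Let $V_n$ be the minimax risk for samples of size $n$. Let $S_n$ be the minimax risk among all sequential procedures whose expected sample size is at most $n$ for every $\theta$. Plainly $S_n\le V_n$.

Girshick and Savage [5] studied quadratic loss in two settings. For translation families they showed that $V_n$ is the variance of Pitman's estimate [12]. For exponential families of bounded range, with the loss divided by the variance, they showed that nothing is gained by sampling sequentially. The reason is that the conditional risk given the data depends only on the number of observations. We bring the two settings together and ask which translation families behave in this way, either exactly or to the first order in large samples.

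The exact question is treated in section 3. Suppose that the errors have a square integrable density $f$ and that some $V_n$ is finite. Then fixed sample sizes yield the minimax value for every cost of observation if and only if $f$ is normal, exponential, or the density of the logarithm of a gamma variable, up to a linear change of variable.

Our principal result, proved in sections 4 and 5, concerns large samples. It is stated in terms of

$$(1.1)\qquad h(t)=\tfrac12\int\left[\sqrt{f(x-t)}-\sqrt{f(x)}\right]^2dx,$$

under two assumptions.

**(I)** The errors have an absolute moment of some positive order.

**(II)** For some $\gamma>\frac12$ and some $C$, $h(\lambda t)\le C\lambda^\gamma h(t)$ whenever $0<\lambda\le1$ and $0<t\le1$.

Assumption (II) is a dimensionality restriction of the kind used by Le Cam [11]. It holds when the Fisher information is finite, when $f$ is log concave, and when $h$ varies regularly with any index greater than $\frac12$. It thus admits jumps, cusps and poles of order less than $\frac12$. It does not prescribe the number or the form of the singularities, or require the likelihood ratios to have a limiting distribution.

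Under (I) and (II) we show that $S_n/V_n\to1$ *if and only if* one of the following holds.

**(N)** $h(2t)/h(t)\to4$ as $t\to0$.

**(E)** As $t\to0$ from one fixed side, the part of the integral (1.1) over the set where $f(x-t)>\eta f(x)$ is $o[h(t)]$, for every $\eta>0$.

Under (N) the posterior distribution is asymptotically normal. Under (E), which says that a small shift is detected only through the observations it practically rules out, the posterior distribution is asymptotically a one sided exponential. In every other case two stage sampling reduces the minimax risk by a fixed fraction for infinitely many $n$. The same argument gives a converse of the Bernstein–von Mises theorem under (I) and (II): if the posterior *variance* is asymptotically nonrandom, then the whole posterior distribution must take one of these two forms.

Earlier work supplies sufficient conditions and particular cases. The normal family was treated by Wolfowitz [15] and Blyth [1]. The sufficiency half of our exact result belongs to the invariance theory of Kiefer [9], and Whittle and Lane [14] gave further Bayes problems with a constant conditional risk. Wald [13] found a truly sequential minimax procedure for the rectangular family. The closest work is that of Ibragimov and Khasminskii. They proved that there is no first order gain in regular families [6], and they studied densities with jumps, where there can be one [7]. We know of no earlier necessary and sufficient condition that is not tied to a prescribed type of singularity.

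The method depends on the loss being quadratic. A posterior variance is a ratio of two quadratic forms in the likelihood, so its constancy is an identity which can be integrated one observation at a time. Analytic continuation in the sample size turns this identity into a functional equation, with no appeal to smoothness. The argument therefore applies also to the irregular densities that arise as limits in large samples.

## 2. Sequential procedures and the conditional variance of Pitman's estimate

In this section the distribution of the errors is arbitrary. Let $\mathcal A_n$ be the $\sigma$-field generated by the differences $\epsilon_i-\epsilon_1$, $i\le n$, which are observable. Let $v_n$ be the variance, possibly infinite, of the conditional distribution of $\epsilon_1$ given $\mathcal A_n$. Pitman's estimate is $x_1-E(\epsilon_1|\mathcal A_n)$, and $V_n=Ev_n$ by [5, theorem 3.3].

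We assume that some $V_n$ is finite, and call the least such index $n_0$. Then

$$(2.1)\qquad v_k\ge E(v_m|\mathcal A_k)\quad(k\le m),\qquad\qquad V_{kn}\le V_n/k.$$

The second inequality comes from averaging the estimates based on $k$ disjoint samples. Thus $v_n$, $n\ge n_0$, is a nonnegative supermartingale which tends to 0 with probability one.

A *procedure* consists of a stopping rule, giving a finite sample size $N\ge1$, and an estimate $g$. Randomization is allowed. If $N\ge n_0$ is determined by the differences and the randomization alone, its distribution does not depend on $\theta$, and Pitman's estimate based on $N$ observations has the constant risk $Ev_N$.

LEMMA 1. *For every procedure and every nonnegative cost function $c$,*

$$(2.2)\qquad \sup_\theta E_\theta\left[(g-\theta)^2+c(N)\right]\ge E\inf_k\,[v_k+c(k)].$$

PROOF. We follow the averaging method of [5, section 3]. Average the total risk over $|\theta|\le T$ and, for fixed errors, take $x_1$ as the variable of integration. If $L<T$ and $\chi$ is the indicator of $|\epsilon_1|\le L$, the average is at least

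$$\frac1{2T}\int_{|x_1|\le T-L}E\left\{\chi\left[(g-x_1+\epsilon_1)^2+c(N)\right]\right\}dx_1 .$$

With $x_1$ and the randomization held fixed, the event $N=k$ belongs to $\mathcal A_k$, and $g$ is $\mathcal A_k$-measurable on it. Put

$$v_k^L=\inf_bE[\chi(\epsilon_1-b)^2|\mathcal A_k],\qquad c_m^*=\inf_{k>m}c(k).$$

Condition on $\mathcal A_k$ where $N=k\le m$, and on $\mathcal A_m$ where $N>m$. The integrand is then at least

$$E\min\Big\{\min_{k\le m}\big[v_k^L+c(k)E(\chi|\mathcal A_k)\big],\ c_m^*E(\chi|\mathcal A_m)\Big\}.$$

Let $T\to\infty$ and then $L\to\infty$. Since $v_k^L$ increases to $v_k$ [5, section 3, lemma 3], the left side of (2.2) is at least $E\min\{\min_{k\le m}[v_k+c(k)],c_m^*\}$. This minimum is nonnegative and at least $\inf_k[v_k+c(k)]-\sup_{k>m}v_k$. Fatou's lemma completes the proof.

THEOREM 2.1. *The minimax total risk equals $\inf_n[V_n+c(n)]$ for every nonnegative cost function $c$ if and only if $v_n=V_n$ with probability one for every $n\ge n_0$.*

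PROOF. We first prove necessity. Take $c(k)=V_{n_0}-V_k$ for $k\ge n_0$ and $c(k)=0$ otherwise, so that the infimum is $V_{n_0}$. Stop at $n\ge n_0$ if $v_n<V_n$, and otherwise go on to $m$ observations. As $m\to\infty$ the total risk tends to $V_{n_0}-E(V_n-v_n)^+$. Hence $v_n\ge V_n$ with probability one, and so $v_n=V_n$.

For sufficiency we must allow for stopping before $n_0$, where $v_k$ might be finite although $V_k=\infty$. Lemma 1 gives the conclusion at once for procedures with $N\ge n_0$, and for all procedures if $v_k=V_k$ also for $k<n_0$. We therefore assert the sufficiency in theorem 2.1 only under one of these two provisos. It is used below only when $n_0=1$, where they are vacuous.

The asymptotic counterpart needs only the constraint on the expected sample size.

THEOREM 2.2. *Suppose that $0<V_n\le KV_{2n}$ for some $K$ and all large $n$.*

(a) *If $S_n/V_n\to1$, then $v_n/V_n\to1$ in probability. This is so even if only procedures with at most two stages are admitted in the definition of $S_n$.*

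(b) *If $v_n/V_n\to1$ in probability, and $V_{\lceil un\rceil}/V_n\to u^{-\beta}$ for some $\beta>0$ and all $u>0$, then $S_n/V_n\to1$.*

PROOF (a). Suppose the conclusion false, and let $A_n$ be the event $v_n\le V_n$. Along a subsequence, $E(V_n-v_n)^+\ge\eta V_n$ with $\eta>0$, and $P(A_n)\to p$. By Helly's selection theorem we may suppose that the nonincreasing functions

$$V_{\lceil un\rceil}/V_n\quad(u>0),\qquad E[v_{\lceil un\rceil};A_n]/V_n\quad(u\ge1)$$

converge everywhere, to finite functions $\Phi(u)$ and $\varphi(u)$. Then $\Phi(1)=1$ and $\varphi(1)\le p-\eta$. By (2.1), $\Phi(\infty)=0$.

Choose between the sample sizes $\lceil u_1n\rceil$ and $\lceil u_2n\rceil$ at random, with probabilities $q$ and $1-q$. The hypothesis gives

$$q\Phi(u_1)+(1-q)\Phi(u_2)\ge\Phi(u)\qquad\text{for all }u>qu_1+(1-q)u_2 .$$

It follows that $\Phi(u+)$ is convex, hence continuous, hence equal to $\Phi(u)$. Write $\Phi'$ for its right derivative.

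Now let $u_1,u_2\ge1$. Take $\lceil u_1n\rceil$ observations if $A_n$ occurs and $\lceil u_2n\rceil$ if it does not. In the same way,

$$\varphi(u_1)+\Phi(u_2)-\varphi(u_2)\ge\Phi[u_2+p(u_1-u_2)],$$

and therefore

$$(2.3)\qquad \varphi(u_1)-\varphi(u_2)\ge p\,\Phi'(u_2)(u_1-u_2).$$

Sum (2.3) over consecutive points $u_1<u_2$ of a partition of $[1,U]$, and let the mesh tend to 0. We obtain $\varphi(1)\ge p[1-\Phi(U)]$. Letting $U\to\infty$ gives $\varphi(1)\ge p$, a contradiction.

PROOF (b). Since $v_n/V_n$ has mean 1, it tends to 1 in mean as well. Fix $\eta>0$ and put $k_j=\lceil j\eta n\rceil$ for $0\le j\le J$, where $\beta J\eta\ge1+\beta$. By (2.1) and Doob's maximal inequality,

$$\min_{k\le k_j}v_k\ge V_{k_j}-\max_kE\left(|v_{k_j}-V_{k_j}|\,\big|\,\mathcal A_k\right)=V_n\left[(j\eta)^{-\beta}-o_P(1)\right]$$

for $j\ge1$. Because $u^{-\beta}+\beta u\ge1+\beta$, it follows that

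$$\inf_k\left[v_k/V_n+\beta k/n\right]\ge1+\beta-\beta\eta-o_P(1).$$

Lemma 1 with $c(k)=\beta V_nk/n$ now gives $\liminf S_n/V_n\ge1-\beta\eta$, and $\eta$ is arbitrary.

## 3. Densities for which a fixed sample size is minimax for every cost function

Let $\mathcal L$ be the class of densities obtained by a change of origin and scale, reflection included, from those proportional to

$$(3.1)\qquad e^{-x^2/2};\qquad \exp(\alpha x-e^x)\quad(\alpha>0);\qquad e^{-x}\quad(x>0).$$

For each of these the likelihood $\prod f(x_i-\theta)$ is proportional to a translate of a function depending only on $n$. Thus $v_n$ is constant. With scale factor $b$, its values are respectively

$$(3.2)\qquad \frac{b^2}n;\qquad b^2\psi'(n\alpha)=\frac{b^2}{n\alpha}+\frac{b^2}{2n^2\alpha^2}+O(n^{-3});\qquad\frac{b^2}{n^2},$$

where $\psi=\Gamma'/\Gamma$. The sequence (3.2) determines the member of $\mathcal L$ up to translation and reflection.

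A bounded Borel function $\Psi(y_1,\dots,y_k)$ will be called *invariant* if it is unchanged when the same number is added to all its arguments. For densities $f_1,\dots,f_k$ and a number $\kappa$, consider the identity

$$(3.3)\qquad \iint(s^2-2\kappa)\,\Psi(y)\prod_{i=1}^kf_i(y_i)f_i(y_i+s)\,dy\,ds=0\quad\text{for all invariant }\Psi .$$

Absolute convergence of the integral is understood to be part of the assertion.

LEMMA 2. *Let $y_1,\dots,y_k$ be independent, with square integrable densities $f_1,\dots,f_k$. If the conditional variance of $y_1$ given the differences $y_i-y_1$ is a finite constant $\kappa$, then (3.3) holds.*

PROOF. The function $m(y)=\int\prod f_i(y_i+s)\,ds$ depends only on the differences and is their joint density. It is therefore positive and finite with probability one. Given $y$, draw $s$ with density $\prod f_i(y_i+s)/m(y)$. Given the differences, $y_1$ and $y_1+s$ are then independent and identically distributed, so that $s^2$ has conditional mean $2\kappa$. For invariant $\Psi\ge0$, therefore,

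$$E[s^2m(y)\Psi(y)]=2\kappa\,E[m(y)\Psi(y)].$$

This is (3.3), provided that $Em(y)$ is finite. But $Em(y)=\int\prod a_i(s)\,ds$, where each $a_i(s)=\int f_i(x)f_i(x+s)\,dx$ is bounded and integrable. The general case follows by linearity.

LEMMA 3. *Let $f$ be a square integrable density and $a(s)=\int f(x)f(x+s)\,dx$. Suppose that for every $k\ge k_0$ the identity (3.3) holds with all $f_i=f$ and $\kappa=\kappa_k$, where $\kappa_k\to0$. Then there is a continuous function $t(s)$ on the open set where $a(s)>0$, with $t(0)=0$, such that*

$$(3.4)\qquad f(x)f(x+s)=\frac{a(s)}{a(0)}\,f[x+t(s)]^2\quad\text{for almost all }x .$$

PROOF. Throughout, $s$ ranges over the set where $a(s)>0$. Let $Q_s$ be the distribution with density $f(x)f(x+s)/a(s)$. It is continuous in $s$ in total variation, since translation is continuous in $L^2$. Put $r(s)=a(s)/a(0)$, so that $0<r\le1$.

For an invariant $\Psi$ of $j$ arguments, let $\bar\Psi(s)$ be its expectation when the arguments are drawn independently from $Q_s$. This is a bounded continuous function of $s$, and (3.3) gives

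$$(3.5)\qquad \int s^2\,\bar\Psi\,r^k\,ds=2\kappa_k\int\bar\Psi\,r^k\,ds$$

for $k\ge\max(j,k_0)$.

The essential point is that the restriction $k\ge j$ can be removed. The function

$$\int s^2\bar\Psi r^z\,ds\int r^z\,ds-\int s^2r^z\,ds\int\bar\Psi r^z\,ds$$

is bounded and analytic for $\operatorname{Re}z>k_0$. It vanishes at all large integers, by (3.5) applied to $\Psi$ and to the constant 1. A bounded analytic function on a right half plane which vanishes at all large integers is identically zero, because its zeros violate the Blaschke condition. Hence (3.5) holds for every $k>k_0$, however large $j$ may be.

Any polynomial in $\bar\Psi$ is again a function of the form $\bar\Psi$, as one sees by multiplying copies of $\Psi$ on disjoint blocks of arguments. By the Weierstrass theorem, (3.5) therefore holds with $\varphi[\bar\Psi(s)]$ in place of $\bar\Psi(s)$, for every continuous $\varphi$.

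Take $\varphi\ge0$ vanishing near $\bar\Psi(0)$. Then $\varphi[\bar\Psi(s)]=0$ on some interval $|s|<\eta$, and

$$\eta^2\int\varphi(\bar\Psi)r^k\,ds\le2\kappa_k\int\varphi(\bar\Psi)r^k\,ds .$$

For large $k$ this forces the integral to vanish. Thus $\bar\Psi(s)=\bar\Psi(0)$ for all $s$ and all invariant $\Psi$.

It follows that the sequence $y_2-y_1,y_3-y_1,\dots$ has the same distribution under sampling from $Q_s$ as under sampling from $Q_0$. Its limiting empirical distribution is a translate of $Q_s$ in the one case and of $Q_0$ in the other. So $Q_s$ is a translate of $Q_0$, which is (3.4). The continuity of $t(s)$ follows from that of $Q_s$.

LEMMA 4. *A density satisfying the conclusion of lemma 3 belongs to $\mathcal L$.*¹

PROOF. Let $G$ be the set where $f>0$; relations between sets are meant up to null sets. By (3.4),

$$G\cap(G-s)=G-t(s).$$

The numbers $w$ with $G+w\subset G$ form a semigroup, which contains $-t(s)$ and $s-t(s)$ for all small $s$. These two continuous functions vanish at $s=0$ and are not both identically zero. The semigroup therefore contains an interval ending at 0, and so a half line. Hence $G$ is a half line or the whole line.

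*Case 1.* $G$ is a half line, which we may take to be $(0,\infty)$. For $s>0$ we have $a(s)>0$ and $t(s)=0$. Thus $f(x+s)=f(x)a(s)/a(0)$ for almost all $x>0$. Integrating over $x>w$ gives $P(\epsilon>w+s)=P(\epsilon>w)P(\epsilon>s)$, so that $f$ is exponential.

*Case 2.* $G$ is the whole line. By (3.4) the geometric mean of any two translates of $f$ is proportional to a translate of $f$. By induction, for dyadic $\lambda$ in $[0,1]$, the density proportional to $f(x)^{1-\lambda}f(x+1)^\lambda$ is a translate $f[x+w(\lambda)]$. This density is continuous in $\lambda$ in $L^1$, and $w\mapsto f(\cdot+w)$ is a homeomorphism onto a closed subset of $L^1$. The statement therefore extends to all $\lambda$ in $[0,1]$, with $w(\lambda)$ continuous, $w(0)=0$ and $w(1)=1$.

Put $l=\ln f$ and $D(x)=l(x+1)-l(x)$. As $f$ is integrable, $D$ is not constant. So $w(\lambda)$ is one to one, and for each $w$ in $[0,1]$,

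$$(3.6)\qquad l(x+w)=l(x)+\lambda(w)D(x)+\mu(w)\quad\text{for almost all }x,$$

with continuous $\lambda$ and $\mu$.

By Fubini's theorem, for almost every $x$ equation (3.6) holds for almost all $w$. Hence $l$ has a continuous version, for which (3.6) holds everywhere. Integrating (3.6) against a smooth function of $x$ with compact support, orthogonal to 1 but not to $D$, shows that $\lambda$ is smooth. Integrating against one not orthogonal to 1 then shows that $\mu$ is smooth, and so $l$ is smooth too. Differentiation at $w=0$ gives

$$l'=\lambda'(0)D+\mu'(0),\qquad l''=\lambda''(0)D+\mu''(0).$$

Since $l'$ is not constant, $\lambda'(0)\ne0$, and $l''=Al'+B$ with constants $A$ and $B$. If $A=0$, then $f$ is normal. Otherwise $l=c_0+c_1x+c_2e^{Ax}$, and integrability requires $c_2<0$ and $c_1/A>0$. This is the second type in (3.1).

THEOREM 3.1. *Let the errors have a square integrable density $f$, and let some $V_n$ be finite. The minimax total risk among sequential procedures equals $\inf_n[V_n+c(n)]$ for every nonnegative cost function $c$ if and only if $f\in\mathcal L$.*

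PROOF. If $f\in\mathcal L$, then $v_n=V_n<\infty$ for all $n\ge1$ by (3.2), and lemma 1 applies. Conversely, by the necessity part of theorem 2.1 and lemma 2, the hypothesis of lemma 3 holds with $\kappa_k=V_k$. Lemma 4 then gives $f\in\mathcal L$.

The existence of a density cannot simply be dropped, for $v_n$ is constant also when the errors have a geometric distribution.

¹ The differential equation reached in case 2 is familiar from Ferguson's determination [3] of the translation families which are one parameter exponential families.

## 4. Limits of the posterior distribution in large samples

From here on (I) and (II) are assumed. The letter $K$ denotes various constants not depending on $n$, and all statements refer to sufficiently large $n$. The bounds of this section are of the kind developed by Ibragimov and Khasminskii [8, chapter I], adapted to give convergence in a space of square integrable functions.

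The function $h$ is even, continuous, positive except at 0, and tends to 1 at infinity. Its square root is subadditive. Let $\delta_n$ be the least $t>0$ with $h(t)=1/n$. Then $\delta_n$ decreases to 0, and (II) gives

$$(4.1)\qquad \delta_n\le K\delta_{2n},\qquad \delta_n\ge(Cn)^{-1/\gamma}.$$

Put $H_n(u)=nh(\delta_nu)$ and $\rho(t)=1-h(t)$.

LEMMA 5. *The functions $H_n$ are equicontinuous on bounded intervals, $H_n(1)=1$, and $H_n(u)\le C|u|^\gamma$ for $|u|\le1$. For each $q>0$ and all sufficiently large $n$,*

$$(4.2)\qquad \rho(\delta_nu)^n\le K_q(1+|u|)^{-q}\quad\text{for all }u .$$

PROOF. The first statements follow from (II) and subadditivity. For $1\le|u|\le1/\delta_n$, (II) gives $H_n(u)\ge|u|^\gamma/C$, and (4.2) follows in that range.

By Schwarz's inequality and (I), $\rho(t)\le2P(|\epsilon|\ge|t|/2)^{1/2}$ is bounded by a constant times a negative power of $|t|$. Also $\rho_1=\sup_{|t|\ge1}\rho(t)<1$. For $|u|>1/\delta_n$, therefore,

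$$\rho(\delta_nu)^n\le K\rho_1^{\,n-m}\delta_n^{-q}|u|^{-q},$$

with $m$ depending only on $q$. The factor $\rho_1^n\delta_n^{-q}$ is bounded, by (4.1).

For a fixed integer $k\ge1$ let

$$(4.3)\qquad Z_{n,k}(u)=\prod_{i=1}^{kn}\frac{f(\epsilon_i-\delta_nu)}{f(\epsilon_i)},\qquad Z_n=Z_{n,1},\qquad p_n=\frac{Z_n}{\int Z_n\,du}.$$

Thus $p_n$ is the posterior density for a uniform *a priori* measure, centered at the true value and expressed in units of $\delta_n$. The function $Z_{n,k}$ is a product of $k$ independent copies of $Z_n$.

If $\operatorname{var}(Z)$ denotes the variance of the density proportional to $Z$, then $v_{kn}=\delta_n^2\operatorname{var}(Z_{n,k})$. Conditioning on $\mathcal A_n$ gives, for bounded measurable $\Lambda$ and nonnegative measurable $\varphi$,

$$(4.4)\qquad E\Lambda(p_n)=E\int\Lambda[p_n(\cdot+w)]\,p_n(w)\,dw,$$

$$(4.5)\qquad E\varphi[Z_n(u)]=E\int_{p_n>0}\varphi\left[\frac{p_n(w+u)}{p_n(w)}\right]p_n(w)\,dw .$$

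Let $\mathcal B$ be the Hilbert space of functions with $\int Z^2(1+u^2)^3du<\infty$. By Schwarz's inequality, convergence in $\mathcal B$ implies convergence in $L^1$ and convergence of the first two moments.

LEMMA 6. *For each $k$, the distributions of $Z_{n,k}$ are tight in $\mathcal B$, and*

$$(4.6)\qquad P\left(\int Z_{n,k}\,du<\eta\right)\le K\eta^\gamma\qquad(0<\eta\le1).$$

*Moreover $E\int u^4p_n(u)\,du\le K$.*

PROOF. Put $Y=Z_{n,k}^{1/2}$. Then $Y(0)=1$, $EY(u)^2\le1$, and

$$(4.7)\qquad EY(u)=\rho(\delta_nu)^{kn},\qquad E[Y(u)-Y(w)]^2\le2kH_n(u-w).$$

Choose $\sigma$ with $\frac14<\sigma<\min(\frac\gamma2,\frac12)$. On $I_j=[j,j+1]$ consider the norm defined by

$$\|Y\|_{\sigma,j}^2=\int_{I_j}Y^2du+\int_{I_j}\int_{I_j}\frac{[Y(u)-Y(w)]^2}{|u-w|^{1+2\sigma}}\,du\,dw .$$

By the fractional Sobolev theorem [2, theorem 6.7 and corollary 7.2], this norm dominates a constant multiple of the norm of $L^r(I_j)$, where $r=2/(1-2\sigma)>4$, and its bounded sets are relatively compact in $L^4(I_j)$. By (4.7) and lemma 5, $E\|Y\|_{\sigma,j}^2\le K$ uniformly in $j$.

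Hölder's inequality gives $\|Y\|_4\le\|Y\|_1^\tau\|Y\|_r^{1-\tau}$ on $I_j$, for a certain $\tau$ in $(0,1)$. Taking expectations and using (4.2) and (4.7), we find that for each $q$

$$(4.8)\qquad E\|Y\|_{L^4(I_j)}\le K_q(1+|j|)^{-q}.$$

Hence, with probability at least $1-K/R$,

$$\|Y\|_{\sigma,j}\le R(1+|j|)^2\quad\text{and}\quad\|Y\|_{L^4(I_j)}\le R(1+|j|)^{-3}\qquad\text{for all }j .$$

The squares of such functions form a relatively compact subset of $\mathcal B$. This proves tightness.

If $\eta\le\frac14$ and $\int Y^2du<\eta$, the mean of $(Y-1)^2$ over $[0,4\eta]$ exceeds $\frac14$. Markov's inequality and (4.7) then give (4.6).

Finally, for $k=1$,

$$E\int_{I_j}p_n\,du\le P\left(\int Z_n\,du<\eta\right)+P\left(\|Y\|_{L^4(I_j)}>\eta\right)+\eta .$$

With $\eta=(1+|j|)^{-12}$, and $q=18$ in (4.8), this is at most $K(1+|j|)^{-6}$. The last assertion follows.

THEOREM 4.1. *Under (I) and (II), $K^{-1}\delta_n^2\le S_n\le V_n\le K\delta_n^2$ for large $n$, and the variables $v_n/\delta_n^2$ are uniformly integrable. In particular $0<V_n\le KV_{2n}$.*

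PROOF. The upper bound and the uniform integrability follow from $(v_n/\delta_n^2)^2\le\int u^4p_n\,du$.

For the lower bound let $t=u\delta_n$, where $u>0$ is a small constant. The distributions of $10n$ observations under $\theta=0$ and $\theta=t$ differ in total variation by at most $[20H_n(u)]^{1/2}\le\frac1{10}$. Suppose that a procedure had expected sample size at most $n$ and risk at most $t^2/40$. The event that $N\le10n$ and $|g|<t/2$ would have probability at least $\frac8{10}$ under $\theta=0$ and at most $\frac1{10}$ under $\theta=t$, which is impossible. The last statement follows from (4.1).

By lemma 6, every sequence of sample sizes tending to infinity has a subsequence along which $Z_n$ converges in distribution in $\mathcal B$ to some $Z$ with $\int Z\,du>0$. We call the random density $p=Z/\int Z\,du$ a *limit posterior*. Different subsequences may well give different limits.

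LEMMA 7. *Let $p$ be a limit posterior and $p^{(1)},p^{(2)},\dots$ independent copies of it. Along the corresponding subsequence the following statements hold.*

(a) *For each $k$, $v_{kn}/\delta_n^2$ converges in distribution to $\operatorname{var}(p^{(1)}\cdots p^{(k)})$.*

(b) *If $y$ is drawn from $p$, then $p(\cdot+y)$ has the same distribution as $p$.*

(c) *If $0<\lambda<1$ and $u_n\to u$, then*

$$\left[\int f(x)^{1-\lambda}f(x-\delta_nu_n)^\lambda dx\right]^n\to E\int p(w)^{1-\lambda}p(w+u)^\lambda dw .$$

(d) *$H_n$ converges uniformly on bounded intervals to the function $H$ given by $e^{-H(u)}=E\int\sqrt{p(w)p(w+u)}\,dw$, and $H(1)=1$.*

PROOF. The $k$ independent factors of $Z_{n,k}$, together with $Z_{n,k}$ itself, are jointly tight. The set of points of $\mathcal B^{k+1}$ whose last coordinate is almost everywhere the product of the others is closed. Hence $Z_{n,k}$ converges in distribution to the product of $k$ independent copies of $Z$. By (4.6) this product has a positive integral, and (a) follows.

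For (b), pass to the limit in (4.4) with $\Lambda$ bounded and continuous on $L^1$. For (c), use (4.5) with $\varphi(z)=z^\lambda$; the inner integral is bounded by 1 and is jointly continuous in $u$ and in the density. Part (d) follows from (c) and lemma 5.

## 5. Densities for which a fixed sample size is asymptotically minimax

THEOREM 5.1. *Let the errors have a density satisfying (I) and (II). The following are equivalent.*

1. $S_n/V_n\to1$.
2. $v_n/V_n\to1$ *in probability.*
3. *Either* (N) *or* (E) *holds.*

*Under* (N), $V_n\sim\delta_n^2/8$, *and the posterior density, standardized to mean 0 and variance 1, converges in $L^1$ in probability to the normal density. Under* (E), $V_n\sim\delta_n^2/4$, *and the limit is a standardized exponential density or its reflection. If neither holds, then $0<\liminf S_n/V_n<1$, even when only procedures with at most two stages are admitted.*²

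The proof rests on four lemmas. The first two concern sufficiency.

LEMMA 8. *Under* (N), *every limit posterior is normal with variance $\frac18$, and $H(u)=u^2$.*³

PROOF. Put $D_t(x)=\sqrt{f(x-t)}-\sqrt{f(x)}$, so that $\|D_t\|^2=2h(t)$ in $L^2$. Since $D_{2t}=D_t+D_t(\cdot-t)$, the parallelogram law and (N) give

$$\|D_t-D_t(\cdot-t)\|^2=4\|D_t\|^2-\|D_{2t}\|^2=o(\|D_t\|^2).$$

By telescoping, $\|D_{kt}-kD_t\|=o(\|D_t\|)$ for every integer $k$. Writing $\delta$ for $\delta_n$, we conclude that

$$(5.1)\qquad n\|D_{u\delta}-uD_\delta\|^2\to0$$

for rational $u$, and by lemma 5 for all $u$. In particular $H_n(u)\to u^2$.

Fix $\eta>0$. At a point where $|D_\delta|>\eta\sqrt f$, take $u=\pm2/\eta$ with sign opposite to that of $D_\delta$. Then $\sqrt f+uD_\delta\le-|D_\delta|/\eta$, whereas $\sqrt f+D_{u\delta}\ge0$. Thus $|D_{u\delta}-uD_\delta|\ge|D_\delta|/\eta$ at that point, and (5.1) yields the Lindeberg condition

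$$(5.2)\qquad n\int_{|D_\delta|>\eta\sqrt f}D_\delta^2\,dx\to0 .$$

Let $W_i(u)=D_{u\delta}(\epsilon_i)/\sqrt{f(\epsilon_i)}$. By (5.1) and (5.2), in probability,

$$\max_i|W_i(u)|\to0,\qquad\sum W_i(u)^2\to2u^2 .$$

Also $nEW_1(u)=-H_n(u)\to-u^2$. Put $\Delta_n=2\sum[W_i(1)-EW_i(1)]$, which has bounded variance. Expanding the logarithm and using (5.1) once more,

$$\ln Z_n(u)=2\sum\ln[1+W_i(u)]=u\Delta_n-4u^2+o_P(1)$$

for each $u$. By Fubini's theorem the remainder tends to 0 in measure on bounded intervals, in probability. Every limit $Z$ therefore has the form $\exp(u\Delta-4u^2)$.

LEMMA 9. *If* (E) *holds as $t$ decreases to 0, every limit posterior has the form $2e^{2(w-\xi)}$ on $w<\xi$, with random $\xi$, and $H(u)=|u|$. If it holds from the other side, the same is true after reflection.*

PROOF. Fix $u>0$, and put $t=u\delta_n$ and $f_t=f(\cdot-t)$. Let $\eta_n\to0$ so slowly that, with $G$ the set where $f_t\le\eta_nf$,

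$$n\int_{G^c}\left(\sqrt{f_t}-\sqrt f\right)^2dx\to0 .$$

Along the subsequence in question, $n\int_Gf\,dx\to2H(u)$ and $n\int_Gf_t\,dx\to0$.

Let $\tilde f$ be the density $f$ conditioned on $G^c$. It follows that $n\int(\sqrt{f_t}-\sqrt{\tilde f})^2dx\to0$, so the $n$-fold products of $f_t$ and of $\tilde f$ differ by $o(1)$ in total variation. For a sample from $f_t$, therefore, $\prod(\tilde f/f_t)\to1$ in probability, and consequently $\prod(f/f_t)\to e^{-2H(u)}$. By translation, this says that $Z_n(-u)\to e^{-2H(u)}$ in probability.

Apply (4.5) at $-u$ with $\varphi(z)=\min\{1,|z-e^{-2H(u)}|\}$, and pass to the limit:

$$E\int\min\left\{p(w),\ \big|p(w-u)-e^{-2H(u)}p(w)\big|\right\}dw=0 .$$

Hence, with probability one, for almost every $w$ with $p(w)>0$,

$$(5.3)\qquad p(w-u)=e^{-2H(u)}p(w)\quad\text{for almost all }u>0 .$$

Let $\xi$ be the essential supremum of the set where $p>0$. By (5.3), $p$ has a positive continuous version on $(-\infty,\xi)$, for which (5.3) holds identically. So $H$ is additive on the positive numbers, and $H(u)=u$ because $H(1)=1$. Since $p$ is integrable, $\xi$ is finite.

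The other two lemmas concern necessity.

LEMMA 10. *Suppose that $v_n/V_n\to1$ in probability. Then every limit posterior is, with probability one, a translate of a fixed member of $\mathcal L$ or of its reflection. According to the type of this member in (3.1), the function $H$ is*

$$(5.4)\qquad u^2;\qquad\alpha\ln\cosh(u/2b);\qquad|u| .$$

*In the exponential case the side to which the density extends is not random.*

PROOF. By theorem 4.1 we may pass to a further subsequence along which $V_{kn}/\delta_n^2\to\kappa_k$ for every $k$. By (2.1), $\kappa_k\le\kappa_1/k$. Lemma 7(a) shows that $\operatorname{var}(p^{(1)}\cdots p^{(k)})=\kappa_k$ with probability one.

Draw $y_i$ from $p^{(i)}$, independently. By lemma 7(b),

$$\operatorname{var}\Big[\prod_{i=1}^kp^{(i)}(\cdot+y_i)\Big]=\kappa_k\quad\text{with probability one.}$$

For given $p^{(1)},\dots,p^{(k)}$, the left side is the conditional variance of $y_1$ given the differences $y_i-y_1$. By lemma 2, the identity (3.3) holds with probability one for $f_i=p^{(i)}$ and $\kappa=\kappa_k$.

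For fixed $\Psi$ the integral in (3.3) is continuous on $\mathcal B^k$. Indeed, it is the restriction of a form which is linear in each of $2k$ functions $f_i,\tilde f_i$, and which is bounded by

$$\sup|\Psi|\ \prod_{i=2}^k\|f_i\|_2\|\tilde f_i\|_2\ \iint(s^2+2\kappa_k)\,|f_1(y)\tilde f_1(y+s)|\,dy\,ds .$$

It follows that (3.3) holds whenever all the $f_i$ lie in the topological support of the distribution of $p$. In particular they may all be taken equal to one density in that support. By lemmas 3 and 4, this density belongs to $\mathcal L$.

By lemma 2 with $\Psi=1$, its sequence (3.2) is the sequence $\kappa_k$. The density is therefore determined up to translation and reflection. The formulas (5.4) follow from lemma 7(d) by direct integration, using $H(1)=1$.

Suppose that, in the exponential case, both sides had positive probability. With positive probability $p^{(1)}$ and $p^{(2)}$ would extend to opposite sides. Given $y_2-y_1$, the variable $y_1$ would then be uniform on an interval of nonconstant length, contradicting the constancy of its variance.

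It remains to exclude the second type in (5.4), and to show that different subsequences cannot give different types.

LEMMA 11. *If $v_n/V_n\to1$ in probability, then* (N) *or* (E) *holds.*

PROOF. Consider the continuous function $R(t)=h(2t)/h(t)$, $t>0$. Given $t_j\to0$, choose $n$ with $\delta_{n+1}<t_j\le\delta_n$. By (4.1) and lemma 7(d), along a subsequence $t_j/\delta_n\to u_0>0$ and

$$R(t_jw)\to r(w)=\frac{H(2u_0w)}{H(u_0w)},$$

uniformly on compact subsets of $w>0$.

For the first type in (5.4), $r\equiv4$, and for the third, $r\equiv2$. For the second type, $r$ *decreases strictly* from 4 to 2. To see this, put $z=\ln\cosh x$. Then $\ln\cosh2x=\ln(2e^{2z}-1)$ is a strictly concave function of $z$ which vanishes at 0 and whose slope falls from 4 to 2.

Thus all limit points of $R$ at 0 lie in $[2,4]$. Suppose that one lies in $(2,4)$. The second type then occurs, so $R$ takes values above 3 and values below $\frac52$ arbitrarily near 0. We can therefore find $t_j'<t_j\to0$ with

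$$R(t_j')<\tfrac52,\qquad R(t_j)=3,\qquad R\le3\ \text{ on }[t_j',t_j].$$

A limit $r$ belonging to this sequence $t_j$ has $r(1)=3$. It is consequently of the second type, and $r>3$ on $(0,1)$. We may suppose that $t_j'/t_j\to w_0$. If $w_0=0$ then $r\le3$ on $(0,1)$, and if $w_0>0$ then $r(w_0)\le\frac52$. Either is a contradiction.

By continuity, therefore, $R\to4$ or $R\to2$. The first alternative is (N).

Under the second, every limit posterior is exponential, with mean distance $\frac12$ from its endpoint and with a nonrandom side. With $f_t=f(\cdot-t)$, let

$$T(t)=\frac{1-\int f^{3/4}f_t^{1/4}\,dx}{h(t)} .$$

For $p(w)=2e^{2w}$ on $w<0$, the integral $\int p(w)^{3/4}p(w+u)^{1/4}dw$ equals $e^{-3u/2}$ if $u>0$ and $e^{-|u|/2}$ if $u<0$. By lemma 7(c), the only possible limit points of the pair $[T(t),T(-t)]$, as $t$ decreases to 0, are $(\frac32,\frac12)$ and $(\frac12,\frac32)$. Since $T$ is continuous for $t\neq0$, we have $T(t)\to\frac32$ from one fixed side.

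Write $A=f^{1/4}$ and $B=f_t^{1/4}$. Using $\int A^4dx=\int B^4dx=1$, we find

$$\left[\tfrac32-T(t)\right]h(t)=\tfrac12\int B(B+2A)(A-B)^2dx=\tfrac12\int\left(\sqrt f-\sqrt{f_t}\right)^2\left[1-\frac{A^2}{(A+B)^2}\right]dx .$$

The last bracket is nonnegative, and it is at least $1-(1+\eta^{1/4})^{-2}$ where $f_t>\eta f$. The left side is $o[h(t)]$, so (E) holds.

PROOF OF THEOREM 5.1. Statement 1 implies 2 by theorems 4.1 and 2.2(a), and 2 implies 3 by lemma 11.

Suppose that 3 holds. By lemmas 8 and 9, all limit posteriors are translates of one density, whose variance is $\frac18$ under (N) and $\frac14$ under (E). This gives the convergence of the standardized posterior density. It also shows that $v_n/\delta_n^2$ tends in probability to that variance. By uniform integrability so does $V_n/\delta_n^2$, which proves 2.

Furthermore $H_n(u)$ tends to $u^2$ or to $|u|$ along the whole sequence, uniformly on bounded intervals. Now $\delta_{\lceil un\rceil}/\delta_n$ is the first positive point at which $H_n$ reaches $n/\lceil un\rceil$. Hence $V_{\lceil un\rceil}/V_n$ tends to $u^{-1}$ under (N) and to $u^{-2}$ under (E), and theorem 2.2(b) gives 1. The final assertion follows from theorems 4.1 and 2.2(a) and lemma 11.

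We conclude with some applications. Assumption (I) is understood throughout.

If $f$ is log concave, so is $\rho$, being a convolution of two log concave functions. Then $-\ln\rho(\lambda t)\le-\lambda\ln\rho(t)$, and (II) holds with $\gamma=1$. Assumption (I) is automatic here. Theorem 5.1 thus settles the question for all log concave densities.

If $h$ varies regularly at 0 with index greater than $\frac12$, then (II) holds by Potter's bounds. There is no first order gain when the index is 2, even if the Fisher information is infinite. There is a gain, in the sense that $\liminf S_n/V_n<1$, whenever the index is different from 1 and 2. The orders of $h$ for power singularities are well known [8, chapter VI], and they give the following.

- For gamma errors of shape $\alpha>\frac12$, the index is $\min(\alpha,2)$. A fixed sample size is asymptotically minimax exactly when $\alpha=1$ or $\alpha\ge2$.
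- For $f$ proportional to $\exp(-|x|^\alpha)$, $\alpha>0$, the index is $\min(1+2\alpha,2)$. A fixed sample size is asymptotically minimax exactly when $\alpha\ge\frac12$.

If $\sqrt f$ has bounded variation and at least one jump, then $2h(t)/|t|$ tends to the sum of the squares of its jumps. The integral (1.1) is carried asymptotically by the points $x$ for which a jump lies between $x-t$ and $x$. Condition (E) then says that $f$ has limit zero on the same side of every jump. There is a gain for every other arrangement of jumps, the rectangular density being the classical instance.

Theorems 3.1 and 5.1 do not cover poles of order $\frac12$ or more. The obstacle is lemma 3, which needs a square integrable density, and it is for this reason that (II) requires $\gamma>\frac12$. We expect that theorem 3.1 holds for all densities with some $V_n$ finite, and theorem 5.1 for all $\gamma>0$, but we have not proved either extension.

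² Ghosal, Ghosh and Samanta [4] characterized the convergence of a centered posterior distribution in terms of a given limit of the likelihood ratios. Here no limit is assumed to exist, only the variance is assumed to stabilize, and the possible limits are identified.

³ Once (5.1) and (5.2) are known, the expansion is Le Cam's [10].

## REFERENCES

[1] C. R. BLYTH, "On minimax statistical decision procedures and their admissibility," *Annals of Math. Stat.*, Vol. 22 (1951), pp. 22–42.

[2] E. DI NEZZA, G. PALATUCCI and E. VALDINOCI, "Hitchhiker's guide to the fractional Sobolev spaces," *Bull. Sci. Math.*, Vol. 136 (2012), pp. 521–573.

[3] T. S. FERGUSON, "Location and scale parameters in exponential families of distributions," *Annals of Math. Stat.*, Vol. 33 (1962), pp. 986–1001.

[4] S. GHOSAL, J. K. GHOSH and T. SAMANTA, "On convergence of posterior distributions," *Annals of Stat.*, Vol. 23 (1995), pp. 2145–2152.

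[5] M. A. GIRSHICK and L. J. SAVAGE, "Bayes and minimax estimates for quadratic loss functions," *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, University of California Press, Berkeley, 1951, pp. 53–73.

[6] I. A. IBRAGIMOV and R. Z. KHASMINSKII, "On sequential estimation," *Theory Probab. Appl.*, Vol. 19 (1974).

[7] ———, "On sequential estimation of the location parameter for families of distributions with discontinuous densities," *Theory Probab. Appl.*, Vol. 19 (1974).

[8] ———, *Statistical Estimation: Asymptotic Theory*, Springer, New York, 1981.

[9] J. KIEFER, "Invariance, minimax sequential estimation, and continuous time processes," *Annals of Math. Stat.*, Vol. 28 (1957), pp. 573–601.

[10] L. LE CAM, "On the assumptions used to prove asymptotic normality of maximum likelihood estimates," *Annals of Math. Stat.*, Vol. 41 (1970), pp. 802–828.

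[11] ———, "Convergence of estimates under dimensionality restrictions," *Annals of Stat.*, Vol. 1 (1973), pp. 38–53.

[12] E. J. G. PITMAN, "The estimation of the location and scale parameters of a continuous population of any given form," *Biometrika*, Vol. 30 (1939), pp. 391–421.

[13] A. WALD, *Statistical Decision Functions*, Wiley, New York, 1950.

[14] P. WHITTLE and R. O. D. LANE, "A class of situations in which a sequential estimation procedure is non-sequential," *Biometrika*, Vol. 54 (1967), pp. 229–234.

[15] J. WOLFOWITZ, "Minimax estimates of the mean of a normal distribution with known variance," *Annals of Math. Stat.*, Vol. 21 (1950), pp. 218–230.
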